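\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\mathrm{dist}}

\title{Compressed sensing of monotone signals: an elementary proof of the statistical dimension formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a monotone signal with few change points from Gaussian measurements. Pnevmatikakis (2017) located the phase transition of this problem by showing that the statistical dimension of its descent cone is a sum of harmonic numbers. The difficulty lies in a quoted fact: the cone of non-decreasing vectors in $\R^n$ has statistical dimension $1+\frac12+\dots+\frac1n$. Earlier proofs of that fact use conic intrinsic volumes or the fluctuation theory of random walks. We prove the whole formula from the definitions, by centering the Gaussian vector and deleting one endpoint. The argument needs no description of the projection and no combinatorics. It also covers non-negative monotone signals.
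\end{abstract}

\section{Introduction}
Let $\bm{x_0}\in\R^N$ be a structured signal and let $f:\R^N\to\R\cup\{\infty\}$ be a convex penalty that favors its structure. Given the measurements $A\bm{x_0}$, where $A\in\R^{m\times N}$ has independent standard normal entries, one attempts recovery through the program
\begin{equation}
\min_{\bm{x}} f(\bm{x})\quad\text{subject to}\quad A\bm{x}=A\bm{x_0}. \tag{CS}\label{CS}
\end{equation}
The question is how large $m$ must be for $\bm{x_0}$ to be the unique solution. For monotone signals and the total variation penalty, the main theorem of \citet{P17} gives the threshold in closed form. Our purpose is a simpler proof of that result, stated below as Theorem~\ref{main}, including the fact about monotone cones on which it rests. We first recall the quantity to be computed.

\section{Basic tools}

\begin{definition}[Descent cone]
If $f(\bm{x})<\infty$, then $\cD(f,\bm{x})$ is the set of $\bm{y}$ such that $f(\bm{x}+t\bm{y})\le f(\bm{x})$ for some $t>0$.
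\end{definition}

\begin{definition}[Statistical dimension]
Let $\Pi_{\cC}$ be the Euclidean projection onto a closed convex cone $\cC\subseteq\R^n$. The statistical dimension (SD) of $\cC$ is $\delta(\cC)=\E\|\Pi_{\cC}(\bm{g})\|^2$, where $\bm{g}\sim\mathcal N(\bm 0,I_n)$.
\end{definition}

\noindent The next theorem turns an SD into a number of measurements. None of our proofs uses it.

\begin{theorem}[{Phase transition; \citealp[Theorem~II]{ALMT14}}]\label{pt}
Let $0<\eta<1$ and $a=\sqrt{8\log(4/\eta)}$, and let $\delta$ be the SD of the closure of $\cD(f,\bm{x_0})$. The probability that $\bm{x_0}$ is the unique solution of \eqref{CS} is at least $1-\eta$ when $m\ge\delta+a\sqrt N$, and at most $\eta$ when $m\le\delta-a\sqrt N$.
\end{theorem}

\noindent By its definition, the SD is invariant under orthogonal maps and additive over Cartesian products. We need one more elementary observation. Put
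\[
\varphi_{\bm z}(\bm y)=2\langle\bm z,\bm y\rangle-\|\bm y\|^2=\|\bm z\|^2-\|\bm z-\bm y\|^2 .
\]
The maximizer of $\varphi_{\bm z}$ over $\cC$ is $\bm p=\Pi_{\cC}(\bm z)$. Since $\varphi_{\bm z}(t\bm p)$, $t\ge0$, is largest at $t=1$, we have $\langle\bm z,\bm p\rangle=\|\bm p\|^2$. Hence
\begin{equation}\label{var}
\|\Pi_{\cC}(\bm z)\|^2=\max_{\bm y\in\cC}\varphi_{\bm z}(\bm y)=\|\bm z\|^2-\dist(\bm z,\cC)^2 .
\end{equation}

\section{The phase transition for monotone signals with few change points}

Write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i=1}^n1/i$, with $H_0=0$. Let
\[
\cC^n=\{\bm y\in\R^n:\bm y(1)\le\dots\le\bm y(n)\},
\]
and let $\cC^n_+$ and $\cC^n_-$ consist of the non-negative and the non-positive vectors in $\cC^n$. The penalty of \citet{P17} is
\[
f(\bm x)=\begin{cases}\bm x(N)-\bm x(1),&\bm x\in\cC^N,\\ \infty,&\text{otherwise.}\end{cases}
\]
We begin with the SDs of the three cones. For a vector $\bm z$ of any length $n$, let $q(\bm z)$, $q_+(\bm z)$ and $q_-(\bm z)$ be the maxima of $\varphi_{\bm z}$ over $\cC^n$, $\cC^n_+$ and $\cC^n_-$. Write $\bm z_{a:b}=(\bm z(a),\dots,\bm z(b))$, and let $\bm 1$ be the vector of ones.

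\begin{lemma}\label{key}
\emph{(a)} For every $\bm z$, we have $q(\bm z)=q_+(\bm z)+q_-(\bm z)$.

\noindent\emph{(b)} If $n\ge2$ and the entries of $\bm z\in\R^n$ sum to zero, then $q_+(\bm z)=q_+(\bm z_{2:n})$ and $q_-(\bm z)=q_-(\bm z_{1:n-1})$.
\end{lemma}

\begin{proof}
(a) If $\bm u\in\cC^n_+$ and $\bm v\in\cC^n_-$, then $\bm u+\bm v\in\cC^n$ and
\[
\varphi_{\bm z}(\bm u+\bm v)=\varphi_{\bm z}(\bm u)+\varphi_{\bm z}(\bm v)-2\langle\bm u,\bm v\rangle\ge\varphi_{\bm z}(\bm u)+\varphi_{\bm z}(\bm v).
\]
Every $\bm y\in\cC^n$ is such a sum with equality: take $\bm u=\max(\bm y,\bm 0)$ and $\bm v=\min(\bm y,\bm 0)$ entrywise.

(b) Replacing $\bm u\in\cC^n_+$ by $\bm u-\bm u(1)\bm 1\in\cC^n_+$ preserves $\langle\bm z,\bm u\rangle$ and does not increase $\|\bm u\|$. So the maximum defining $q_+(\bm z)$ may be taken over $\{0\}\times\cC^{n-1}_+$, where it equals $q_+(\bm z_{2:n})$. For $q_-$, replace $\bm v\in\cC^n_-$ by $\bm v-\bm v(n)\bm 1$ in the same way.
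\end{proof}

\begin{proposition}\label{harm}
For all $n\ge1$, we have $\delta(\cC^n)=H_n$ and $\delta(\cC^n_+)=\delta(\cC^n_-)=\frac12H_n$.
\end{proposition}

\begin{proof}
Let $\bm g\sim\mathcal N(\bm 0,I_n)$ and $d_n=\E\,\dist(\bm g,\cC^n)^2$. Then $d_1=0$, and $\delta(\cC^n)=n-d_n$ by \eqref{var}. For $n\ge2$ put $\bm z=\bm g-\bar g\bm 1$, where $\bar g$ is the average of the entries of $\bm g$. The entries of $\bm z$ sum to zero, and by symmetry $\bm z_{2:n}$ has the same law as $\bm z_{1:n-1}$. Lemma~\ref{key} therefore gives
\[
\E q(\bm z)=\E q_+(\bm z_{2:n})+\E q_-(\bm z_{1:n-1})=\E q(\bm z_{1:n-1}).
\]
Subtracting the same number from all entries of a vector does not change its distance from the monotone cone. Subtracting $\bar g$ from the entries of both $\bm g$ and $\bm g_{1:n-1}$, we get from \eqref{var}
\[
d_n=\E\|\bm z\|^2-\E q(\bm z),\qquad d_{n-1}=\E\|\bm z_{1:n-1}\|^2-\E q(\bm z_{1:n-1}).
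\]
The terms in $q$ cancel in the difference, leaving
\begin{equation}\label{rec}
d_n-d_{n-1}=\E(\bm g(n)-\bar g)^2=1-\frac1n .
\end{equation}
Thus $d_n=n-H_n$ and $\delta(\cC^n)=H_n$. Finally, $\delta(\cC^n_+)+\delta(\cC^n_-)=H_n$ by Lemma~\ref{key}(a). The two terms are equal, since the orthogonal map $\bm y\mapsto-(\bm y(n),\dots,\bm y(1))$ exchanges the two cones.
\end{proof}

\subsection{The statistical dimension of the descent cone}
Let $\bm{x_0}\in\cC^N$ have $k\ge1$ change points,
\[
\Omega=\{i_1<\dots<i_k\}=\{i\in\{2,\dots,N\}:\bm{x_0}(i)>\bm{x_0}(i-1)\}.
\]
The remaining step is the decomposition used by \citet{P17}, which we carry out on a cycle.

\begin{theorem}[{\citealp[Theorem~3.3]{P17}}]\label{main}
The descent cone of $f$ at $\bm{x_0}$ has SD
\[
\delta(\cD(f,\bm{x_0}))=\sum_{j=2}^kH_{i_j-i_{j-1}}+H_{N+i_1-i_k}.
\]
\end{theorem}

\begin{proof}
Monotonicity of $\bm{x_0}+t\bm y$ with $t>0$ requires $\bm y(i-1)\le\bm y(i)$ for all $i\in\{2,\dots,N\}\setminus\Omega$. For small $t$ these conditions also suffice. Given monotonicity, $f(\bm{x_0}+t\bm y)\le f(\bm{x_0})$ means $\bm y(N)\le\bm y(1)$. Reading indices modulo $N$, we obtain
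\[
\cD(f,\bm{x_0})=\{\bm y:\bm y(i-1)\le\bm y(i)\text{ for all }i\in[N]\setminus\Omega\}.
\]
Cut the cycle just before each change point. This leaves $k$ arcs, of lengths $i_2-i_1,\dots,i_k-i_{k-1}$ and $N+i_1-i_k$, and the constraints say exactly that $\bm y$ is non-decreasing along each arc. After a permutation of the coordinates, the descent cone is thus the product of the cones $\cC^\ell$ over these lengths $\ell$. By Proposition~\ref{harm}, each factor contributes $H_\ell$.
\end{proof}

\noindent For a constant signal the cycle is not cut, so the descent cone is the line $\R\bm 1$ and its SD is $1$. This completes the proof of the main result. By Theorem~\ref{pt}, the sum in Theorem~\ref{main} is the location of the phase transition of \eqref{CS}. We now turn to the companion results of \citet{P17}.

\subsection{The effect of the change point locations}
Since the increments of $H_\ell$ decrease, the SD for given $N$ and $k$ is largest when the arc lengths differ by at most one, and smallest when $k-1$ of them equal one. For random locations, \citet[Theorem~3.4]{P17} found the limit of the average SD. It follows from an exact formula.

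\begin{theorem}
If $\Omega$ is a uniformly random $k$-subset of $\{2,\dots,N\}$, where $1\le k<N$, then
\[
\E\,\delta(\cD(f,\bm{x_0}))=\frac{Nk}{N-k+1}\,(H_N-H_{k-1}).
\]
As $N\to\infty$ with $k/N\to\varepsilon\in(0,1)$, this mean divided by $N$ tends to $\varepsilon\log(1/\varepsilon)/(1-\varepsilon)$.
\end{theorem}

\begin{proof}
Let $T_i$ be the position of $i$ in its arc, that is, the least $r\ge1$ with $i-r+1\in\Omega$ modulo $N$. By Theorem~\ref{main} the SD is $\sum_{i=1}^N1/T_i$. This sum is unchanged when $\Omega$ is rotated, and every $k$-subset of the cycle avoids the point $1$ under exactly $N-k$ of the $N$ rotations. We may therefore average over all $k$-subsets of $[N]$ instead. Then $\mathbb P(T_i=r)=\binom{N-r}{k-1}/\binom Nk$. Moreover,
\[
\sum_{r=1}^{N-k+1}\frac1r\binom{N-r}{k-1}=\binom N{k-1}(H_N-H_{k-1}).
\]
Indeed, the left side is the coefficient of $x^{N-k+1}$ in $-(1-x)^{-k}\log(1-x)$. The right side is the derivative at $s=k$ of $s(s+1)\cdots(s+N-k)/(N-k+1)!$, which is the same coefficient in $(1-x)^{-s}$. Multiplying by $N/\binom Nk$ gives the mean. The limit follows from $H_N-H_{k-1}\to\log(1/\varepsilon)$.
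\end{proof}

\subsection{Non-negative monotone signals}\label{nn}
Let $f_+(\bm x)=\bm x(N)$ on $\cC^N_+$ and $f_+=\infty$ elsewhere. For a non-zero $\bm{x_0}\in\cC^N_+$, set $\bm{x_0}(0)=0$, and let $\Omega=\{i_1<\dots<i_k\}$ now be the set of $i\in[N]$ with $\bm{x_0}(i)>\bm{x_0}(i-1)$.

\begin{theorem}[{\citealp[Theorem~3.5]{P17}}]
In this setting,
\[
\delta(\cD(f_+,\bm{x_0}))=\tfrac12H_{i_1-1}+\sum_{j=2}^kH_{i_j-i_{j-1}}+\tfrac12H_{N+1-i_k}.
\]
\end{theorem}

\begin{proof}
Argue as for Theorem~\ref{main}. The descent condition is now $\bm y(N)\le0$, and non-negativity requires $\bm y(1)\ge0$ when $1\notin\Omega$. With the convention $\bm y(0)=\bm y(N+1)=0$, this reads
\begin{equation}\label{Dplus}
\cD(f_+,\bm{x_0})=\{\bm y:\bm y(i-1)\le\bm y(i)\text{ for all }i\in[N+1]\setminus\Omega\}.
\end{equation}
This cone is $\cC_+^{i_1-1}\times\prod_{j=2}^k\cC^{i_j-i_{j-1}}\times\cC_-^{N+1-i_k}$, so Proposition~\ref{harm} applies.
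\end{proof}

\section{The denoising weight}
Keep the setting of Section~\ref{nn}. For denoising with the penalty $f_+$ at noise level $\sigma$, \citet{P17} estimates the best regularization weight by $\sigma\E\tau^*$, where $\tau^*$ is the optimal $\tau$ in
\begin{equation}
\begin{aligned}
&\min_{\bm w,\tau}\ \sum_{i=1}^N\big(\bm g(i)-\bm w(i)+\bm w(i+1)\big)^2\\
&\text{subject to }\ \bm w(N+1)=0,\quad \bm w(j)\le\tau\ \ (j\in[N+1]),\quad \bm w(j)=\tau\ \ (j\in\Omega).
\end{aligned}
\tag{QP}\label{QP}
\end{equation}
The formula for $\tau^*$ can also be read from \eqref{Dplus}. We use Moreau's decomposition \citep{M62}: if $\mathcal K$ is a closed convex cone with polar $\mathcal K^\circ$, then $\bm g=\Pi_{\mathcal K}(\bm g)+\Pi_{\mathcal K^\circ}(\bm g)$, and the two summands are orthogonal.

\begin{lemma}[{\citealp[Lemma~4.1]{P17}}]
Let $S_j=\sum_{i=j}^N\bm g(i)$, with $S_{N+1}=0$. Then $\tau^*=\max_{i_k\le j\le N+1}S_j$.
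\end{lemma}

\begin{proof}
As $(\bm w,\tau)$ ranges over the feasible set of \eqref{QP}, the vectors $\bm v$ with $\bm v(i)=\bm w(i)-\bm w(i+1)$ form a polyhedral cone $\mathcal K\subseteq\R^N$. Summation by parts, with $\bm y(0)=\bm y(N+1)=0$, gives
\begin{equation}\label{parts}
\langle\bm v,\bm y\rangle=\sum_{j\in[N+1]\setminus\Omega}(\bm w(j)-\tau)(\bm y(j)-\bm y(j-1)).
\end{equation}
So $\mathcal K^\circ$ is the cone \eqref{Dplus}. At the optimum, $\bm p=\bm g-\bm v$ lies in that cone and $\langle\bm v,\bm p\rangle=0$. Since $\bm p(i_k)\le\dots\le\bm p(N+1)=0$, we have $S_j\le\sum_{i=j}^N\bm v(i)=\bm w(j)\le\tau^*$ for $i_k\le j\le N+1$.

Let $l\ge i_k$ be the first index with $\bm p(l)=0$. Then $S_l=\bm w(l)$. If $l=i_k$, then $\bm w(l)=\tau^*$ is a constraint. Otherwise $\bm p(l)>\bm p(l-1)$, and again $\bm w(l)=\tau^*$, because for $\bm y=\bm p$ the terms of \eqref{parts} are non-positive and sum to zero.
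\end{proof}

\noindent For partial sums $W_j$ of i.i.d.\ integrable variables, the formula of \citet{K54} states that $\E\max(0,W_1,\dots,W_n)=\sum_{j=1}^n\E\max(W_j,0)/j$. It yields the explicit value $\E\tau^*=\sum_{j=1}^{N+1-i_k}(2\pi j)^{-1/2}$.

\section{Discussion}
Theorem~\ref{main} and its reduction to monotone cones are due to \citet{P17}, who quotes Proposition~\ref{harm} from \citet{ALMT14}. There the SD is identified with the mean of the conic intrinsic volumes, and these are computed from the theory of finite reflection groups. For $\cC^n$ the same numbers occur earlier in order restricted inference \citep{RWD88} and in the work of \citet{SA54} on convex minorants of random walks. \citet{GK20} derive them directly from the internal and external angles of the faces.

The shortest earlier proof we know is that of \citet{SGP19}, which rests on two theorems. The first represents the projection onto $\cC^n$ by the slopes of a greatest convex minorant. The second is Sparre Andersen's identity in law between the last time a walk attains its minimum and its number of non-positive partial sums. Our proof uses neither theorem and reproves neither. In their place is Lemma~\ref{key}, which only splits a vector by sign and shifts it by a constant. The earlier methods do give more, namely all the intrinsic volumes or the law of each coordinate of the projection, but Theorem~\ref{main} does not need this information.

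Two ingredients have precedents. Lemma~\ref{key}(a) also follows from the theorem of \citet{NN12} that the projection onto $\cC^n_+$ is the positive part of the projection onto $\cC^n$. The idea of comparing lengths $n$ and $n-1$ by removing the first or the last term is borrowed from Dyson's proof of the formula of \citet{K54}. We have not found its application to the centered projection, which gives \eqref{rec}, in the literature.

Normality plays almost no part in Proposition~\ref{harm}. If $\bm g$ is exchangeable with mean zero, unit variance and pairwise correlation $\rho$, the proof of \eqref{rec} is unchanged, except that $\E(\bm g(n)-\bar g)^2=(1-\rho)(1-1/n)$. It then gives $\E\|\Pi_{\cC^n}(\bm g)\|^2=\rho n+(1-\rho)H_n$, which is the risk formula of \citet{SGP19}.

\end{document}
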